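# Sign patterns and the hard optimal value bounds in interval geometric and quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The lower optimal value bound of a geometric program with interval exponents is known to be computable from $2^n$ ordinary programs, one for each orthant. We ask which sign patterns of the exponents make this enumeration unnecessary. For programs with bounded variables and rational data in logarithmic form, we classify all hereditary restrictions on the patterns of the constraints and of the objective terms. In four cases the bound is computable in polynomial time up to any given tolerance, and in all the others this task is NP-hard. In two of the easy cases, $n+2$ ordinary geometric programs and $2n+2$ linear programs give the exact bound. We prove analogous dichotomies for interval linear inequalities and for the upper bound of separable strictly convex quadratic programs with interval equations.

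**Keywords** Interval systems · Geometric programming · Optimal value range · Sign pattern · Complexity dichotomy

**Mathematics Subject Classification** 90C31 · 90C26 · 90C60 · 65G40

## 1 Introduction

The exponents of a geometric program often come from fitting, so that only intervals containing them are available. One then wants to know the least and the greatest optimal value, $\underline f$ and $\overline f$, over all realizations of the data.

Interval exponents were considered by Liu (2008). Hladík (2011) showed that $\overline f$ is given by a single tractable program when there is no duality gap. He also gave an exact formula for $\underline f$, and evaluated it by $2^n$ geometric programs, one for each choice of the signs of $\log x_1,\dots,\log x_n$. In convex quadratic programming the roles are reversed: there it is $\overline f$ that takes $2^k$ programs, where $k$ is the number of equations; see also Hladík (2017). These problems are NP-hard in general, as is solvability of interval linear inequalities (Fiedler et al. 2006). The polynomial cases known to us restrict the number of orthants to be examined.

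A modeller usually knows the sign of an exponent even when its size is uncertain. We therefore ask for which sign patterns the hard bounds become easy. Three structures turn out to be tractable for $\underline f$, with bounded variables and intervals of any width:

- In each posynomial, at most one variable has negative exponents (or, symmetrically, in each at most one has positive exponents).
- Each posynomial has one variable, or two variables, each with exponents of one sign.
- Each constraint and each objective term has one variable, or two variables, one with non-negative and the other with non-positive exponents.

All three allow feasible sets with $2^n$ connected components, so they are not convex problems in disguise. The algorithms are stated in Theorem 8. Theorem 10 shows that every hereditary class of patterns not covered by them is NP-hard. Theorem 7 and Corollary 11 are the quadratic and the linear counterparts.

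The classification resembles those of Schaefer (1978) and Cohen et al. (2006) for Boolean variables. Their algorithms do not apply here, since choosing an orthant leaves a continuous problem in which all the variables interact.

Our main tool is Lemma 3, which extracts the sign of one variable from one infeasible convex program. It continues the least element theory of Chandrasekaran (1970) and Cottle and Veinott (1972). The closest result we know is by Besting et al. (2026), who compute least clearing states of financial networks by moving upwards through linear pieces, also with the help of Perron vectors. Their maps are piecewise linear and conserve money. We need neither linearity nor conservation.

For piecewise linear constraints, the two-variable case is due to Bodirsky and Mamino (2018). We treat nonlinear constraints by combining Lemma 3 with the doubling of variables used by Hochbaum et al. (1993) and the irrevocable choices of Even et al. (1976). The third structure is handled by submodular minimization, which Han et al. (2022) used in a similar way for indicator variables. Supermodularity properties of flow costs for non-interval network matrices are classical (Gale and Politof 1981).

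We first fix some notation. The endpoints of an interval quantity $\boldsymbol a$ are $\underline a$ and $\overline a$. The componentwise minimum and maximum are denoted by $\wedge$ and $\vee$, and $r_+=\max(r,0)$. A function $\Phi$ is *submodular* if
$$\Phi(s\wedge t)+\Phi(s\vee t)\le\Phi(s)+\Phi(t)$$
for all $s,t$; for set functions, intersection and union are used instead. Functions of one coordinate are submodular, and so are sums of submodular functions.

For a box $B=[l,u]\subset\mathbb R^n$, put $U=\{j\mid l_j<0<u_j\}$. The *cells* of $B$ are the boxes
$$B_S=\{t\in B\mid t_j\ge0\ (j\in S),\ t_j\le 0\ (j\in U\setminus S)\},\qquad S\subseteq U.$$
We call $B_\emptyset$ the *lowest cell*. A *$\delta$-minimizer* is a point whose value exceeds the minimum by at most $\delta$. When a tolerance $\delta\in(0,1]$ is involved, polynomial time means time polynomial in the input size and in $\log(1/\delta)$.

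Two known theorems will be needed.

**Theorem 1** (Topkis 1978) *If $\Phi$ is continuous and submodular, then $F(S)=\min_{t\in B_S}\Phi(t)$ is a submodular set function.*

*Proof* If $s\in B_S$ and $t\in B_T$, then $s\wedge t\in B_{S\cap T}$ and $s\vee t\in B_{S\cup T}$. Apply this to minimizers. □

**Theorem 2** (Grötschel et al. 1988; Iwata 2002)

1. *Suppose that a convex function on $\mathbb R^n$ has a given Lipschitz constant and can be evaluated to any tolerance in polynomial time. Then a $\delta$-minimizer over a rational box can be found in polynomial time.*
2. *Suppose that a submodular set function has a given bound on its absolute value and can be evaluated to any tolerance in polynomial time. Then a $\delta$-minimizer can be found in polynomial time.*
3. *A submodular set function can be minimized exactly by polynomially many evaluations, additions, subtractions and comparisons.*

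*Proof* For part 1, see Grötschel et al. (1988), Theorem 4.3.13, and for part 3, see Iwata (2002). Part 2 is part 1 applied to the extension of Lovász (1983). This extension is convex, and its value at a point of the unit cube is an explicit convex combination of at most $n+1$ values of the set function. □

## 2 General approach

Consider a system
$$g_k(t)\le 0,\quad k=1,\dots,m,\qquad t\in B=[l,u].\tag{1}$$
We suppose that on every closed orthant each $g_k:\mathbb R^n\to\mathbb R$ coincides with a convex $C^2$ function on $\mathbb R^n$, called its *piece*. All assumptions on monotonicity and on the variables that occur are meant for the pieces as well.

The system is *Horn* if each $g_k$ has an index $j_k$, its *head*, such that $g_k$ is nondecreasing in all the other variables. It is *bijunctive* if each $g_k$ either depends on at most one variable, or depends on two variables and is nondecreasing or nonincreasing in each of them.

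The solution set of a Horn system is closed under $\wedge$, because $g_k(s\wedge t)\le g_k(s)$ whenever $s_{j_k}\le t_{j_k}$. Being compact, it is empty or has a least element. Hence, if a solvable system has no solution in the lowest cell, then some variable with index in $U$ is positive in all solutions. The following lemma lets us find such a variable without looking outside that cell.

**Lemma 3** *Let $L_1,\dots,L_m$ be affine functions, where all variables of $L_k$ except its head $j_k$ have non-negative coefficients. Suppose that the inequalities $L_k\le0$ have no common solution in a box $[l,v]$. By solving at most two linear programs, one can find an index $j$ with the following property. If $w\in[l,v]$ satisfies*
$$L_k(w)\le 0\quad\text{for all }k\text{ with }w_{j_k}<v_{j_k},\tag{2}$$
*then $L_k(w)>0$ for some $k$ with $j_k=j$.*

*Proof* 1. (Aggregation) Let $t$ minimize $\max_kL_k$ over $[l,v]$, with value $\lambda>0$. Linear programming duality provides multipliers $\mu_k\ge0$ with sum one such that $t$ minimizes $\sum_k\mu_kL_k$ over $[l,v]$, and $L_k(t)=\lambda$ whenever $\mu_k>0$. Put $J=\{j_k\mid\mu_k>0\}$ and
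$$P_j=\sum_{k:\,j_k=j}\mu_kL_k,\qquad j\in J.$$
Then $P_j(t)>0$. Let $q_{ji}$ be the coefficient of the $i$th variable in $P_j$, so that $q_{ji}\ge0$ for $i\ne j$. By optimality of $t$, the sums $\sigma_i=\sum_{j\in J}q_{ji}$ satisfy
$$\sigma_i\le0\ \text{ if }t_i>l_i,\qquad \sigma_i\ge0\ \text{ if }t_i<v_i.\tag{3}$$

Let $w\in[l,v]$ satisfy (2). If $i\notin J$, then all $q_{ji}$ are non-negative, and by (3) they all vanish unless $t_i=l_i$. In either case $q_{ji}(w_i-t_i)\ge0$. With $Q=(q_{ji})_{j,i\in J}$ and $y=(w_i-t_i)_{i\in J}$, we obtain $P_j(w)>(Qy)_j$. In view of (2),
$$(Qy)_j\ge0\ \Longrightarrow\ P_j(w)>0\ \Longrightarrow\ w_j=v_j.\tag{4}$$
It thus suffices to find $j\in J$, independent of $w$, with $(Qy)_j\ge0$.

2. (The vector $y$ is non-negative) Suppose that $T=\{j\in J\mid y_j<0\}$ is nonempty. For $j\in T$ we have $l_j\le w_j<t_j\le v_j$. Hence $\sigma_j\le0$ by (3), and $(Qy)_j<0$ by (4). On the other hand,
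$$\sum_{j\in T}(Qy)_j=\sum_{i\in J}\Big(\sum_{j\in T}q_{ji}\Big)y_i\ge0.$$
Indeed, for $i\in T$ the inner sum is at most $\sigma_i\le0$ and $y_i<0$, while for $i\notin T$ both factors are non-negative. This contradiction shows that $y\ge0$.

3. (Choice of the index) If $t_j=v_j$ for some $j\in J$, then $y_j=0$, so $(Qy)_j\ge0$ and we take this $j$.

Otherwise all column sums of $Q$ are non-negative by (3). Adding a multiple of the identity makes $Q$ a non-negative matrix. By the Perron–Frobenius theorem, $Q\xi=\rho\xi$ for some real $\rho$ and some nonzero $\xi\ge0$. Summing the entries gives $\rho\ge0$. Therefore the linear system
$$Q\xi\ge0,\qquad \xi\ge0,\qquad \textstyle\sum_i\xi_i=1$$
is solvable. Take any solution $\xi$, and let $j$ minimize $(v_j-t_j)/\xi_j$ over the indices with $\xi_j>0$.

To verify this choice, put $\tau=\min\{y_i/\xi_i\mid\xi_i>0\}\ge0$ and let $i$ be any index attaining the minimum. The vector $y-\tau\xi$ is non-negative and its $i$th entry is zero, so
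$$(Qy)_i\ge\tau(Q\xi)_i\ge0.\tag{5}$$
By (4), $w_i=v_i$, whence
$$\tau=\frac{v_i-t_i}{\xi_i}\ge\frac{v_j-t_j}{\xi_j}\ge\frac{y_j}{\xi_j}\ge\tau.$$
So $j$ attains the minimum too, and (5) holds for $j$. □

**Theorem 4** *Let (1) be a Horn system. By at most $n+1$ minimizations of $\max_kg_k$ over a cell, each followed by at most two linear programs, one either shows that (1) is unsolvable or finds a cell containing its least solution.*

*Proof* We maintain a box $[l,u]$ containing all solutions. Let $[l,v]$ be its lowest cell, and let $t$ minimize $\max_kg_k$ over it. If the minimum is non-positive, then the least solution lies in $[l,t]\subseteq[l,v]$ and we stop.

Otherwise let $L_k$ be the tangent at $t$ to the piece of $g_k$ on this cell. The convex functions $\max_kL_k$ and $\max_kg_k$ on $[l,v]$ have the same value and the same directional derivatives at $t$. Thus $t$ also minimizes $\max_kL_k$, and Lemma 3 yields an index $j$.

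Let $s$ be any solution of (1), and put $w=s\wedge v$. For every $k$ with $s_{j_k}\le v_{j_k}$, convexity and monotonicity give
$$L_k(w)\le g_k(w)\le g_k(s)\le0.$$
Hence $w$ satisfies (2), and the conclusion of the lemma forces $s_j>v_j$. If $v_j=u_j$, there is no solution. Otherwise $l_j<0=v_j<u_j$; we set $l_j=0$ and repeat. This happens at most once for each $j$. □

Nonlinear programs are solved only up to a tolerance, so we need a version in finite precision. To *$\varepsilon$-solve* (1) means either to return a point $t\in B$ with $g_k(t)\le\varepsilon$ for all $k$, or to state correctly that (1) is unsolvable.

**Theorem 5** *Suppose that $B$ is rational, that the pieces and their gradients can be evaluated to any tolerance in polynomial time, and that the norms of their gradients and Hessians are at most a given rational number $H$. Then Horn systems and bijunctive systems can be $\varepsilon$-solved in polynomial time.*

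*Proof* 1. (Horn systems) Put $G=\max_kg_k$ and $R=1+H\|u-l\|^2$. In each round of the previous algorithm, compute an $\varepsilon^2/(64R)$-minimizer $t$ of $G$ on the lowest cell. An approximate evaluation certifies either $G(t)\le\varepsilon$, in which case we return $t$, or $G(t)\ge\varepsilon/2$.

In the latter case the tangents at $t$ satisfy $\max_kL_k>\varepsilon/4$ on the whole cell. For if this failed at a point $w$, then Taylor's formula with $\eta=\varepsilon/(4R)$ would give
$$G\big(t+\eta(w-t)\big)\le(1-\eta)G(t)+\frac{\eta\varepsilon}4+\frac{R\eta^2}2\le G(t)-\frac{\varepsilon^2}{32R},$$
contrary to the choice of $t$. Compute rational affine functions $\tilde L_k$, with non-negative coefficients outside the heads, such that $L_k-\varepsilon/4\le\tilde L_k\le L_k$ on the cell. They satisfy the hypotheses of Lemma 3, and $\tilde L_k\le g_k$ on the cell. The rest of the proof of Theorem 4 applies to them unchanged.

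2. (Bijunctive systems) We form a *doubled system* in variables $p,q\in\mathbb R^n$. If $g_k$ depends on two variables $t_a,t_b$ and is monotone in the same direction in both, replace it by $g_k(p_a,q_b)$ and $g_k(q_a,p_b)$. Replace every other $g_k$ by $g_k(p)$ and $g_k(q)$. In the variables $(p,-q)$, this is a Horn system.

Let $D(p,q)$ be the maximum of the new functions. Then $D(t,t)=G(t)$, and the componentwise median satisfies
$$G(\operatorname{med}(p,q,t))\le\max\{D(p,q),G(t)\}.\tag{6}$$
To see this, note that the argument of each $g_k$ on the left is the median of its three arguments on the right. If $g_k$ has one variable, the median is one of them. If it has two, then in each coordinate at least two of the three points lie weakly on the side of the median towards which $g_k$ grows. One point does so in both coordinates, which proves (6).

Put $\varepsilon'=\varepsilon/(n+1)$. We shrink the box while keeping the following invariant: if (1) is solvable, then after $r$ steps the box contains a point with $G\le r\varepsilon'$. Choose $j$ with $l_j<0<u_j$, and let $B'$ be the part of the box where $t_j\ge0$. By part 1, $\varepsilon'$-solve the system $D(p,q)-r\varepsilon'\le0$ over $B'\times B'$.

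If a pair $(p,q)$ is returned, pass to $B'$. The invariant persists by (6), since the median lies in $B'$. If no pair is returned, then $B'$ has no point with $G\le r\varepsilon'$, and we pass to the part where $t_j\le0$.

After at most $n$ steps the box is a single cell, on which we compute an $\varepsilon'/2$-minimizer $t$ of $G$. We can then certify either $G(t)\le\varepsilon$ or $G(t)>(n+\frac12)\varepsilon'$. In the second case (1) is unsolvable. □

The third algorithm rests on Theorem 1 and on a standard composition rule.

**Lemma 6** *Let $G(t_a,t_b)$ be submodular, nondecreasing in $t_a$ and nonincreasing in $t_b$. If $\psi$ is convex and nondecreasing, then $\psi\circ G$ has the same three properties.*

*Proof* Only submodularity at incomparable points needs checking, say $s_a>t_a$ and $s_b<t_b$. Put $\alpha=G(t)$, $\beta=G(s)$ and $\gamma=G(s\wedge t)$. Then $\alpha\le\gamma\le\beta$ and $G(s\vee t)\le\alpha+\beta-\gamma$. Hence
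$$\psi(\gamma)+\psi(G(s\vee t))\le\psi(\gamma)+\psi(\alpha+\beta-\gamma)\le\psi(\alpha)+\psi(\beta).\qquad\square$$

Finally, we describe the sign restrictions. A *pattern* is a finite unordered word in the letters $+$, $-$ and $*$. A nonempty set of patterns is *hereditary* if it is closed under deleting a letter and under replacing $*$ by $+$ or $-$. This only says that an entry of prescribed sign may vanish, and that an unrestricted entry may have either sign. The following hereditary sets will appear:

- $\mathcal H^+$, the patterns with at most one letter other than $+$;
- $\mathcal H^-$, the patterns with at most one letter other than $-$;
- $\mathcal N=\mathcal H^+\cap\mathcal H^-$, which consists of $(+-)$ and the patterns of length at most one;
- $\mathcal T=\mathcal N\cup\{(++),(--)\}$.

A hereditary set that is not contained in $\mathcal H^+$ contains $(--)$. One that is not contained in $\mathcal H^-$ contains $(++)$.

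## 3 Convex quadratic programming

Consider the problem
$$\min\ x^{\mathrm T}Cx+d^{\mathrm T}x\quad\text{subject to}\quad Ex=h,\quad x\ge0,\tag{7}$$
with $k$ equations. The data vary independently in rational intervals, and $C$ is diagonal with $\underline C_{ii}>0$. An infeasible realization has the value $\infty$.

Give each interval entry of $\boldsymbol E$ other than $[0,0]$ the letter $+$ if it is non-negative, $-$ if it is non-positive, and $*$ otherwise. Each column then has a pattern. Columns with patterns in $\mathcal N$ include those of a flow network with interval gains on the arcs.

**Theorem 7** *Let $\mathcal C$ be a hereditary set, and consider the problems (7) with all column patterns in $\mathcal C$. If $\mathcal C\subseteq\mathcal N$, then $\overline f$ is computable exactly in polynomial time. Otherwise computing $\overline f$ is NP-hard.*

*Proof* 1. (Algorithm) By Lagrange duality, and by the Farkas lemma in the infeasible case, the value of a realization is
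$$\sup_v\ h^{\mathrm T}v-\sum_i\frac{\big((E^{\mathrm T}v)_i-d_i\big)_+^2}{4C_{ii}}.$$
Exchanging the suprema as in Hladík (2011), we get $\overline f=-\inf_v\Phi(v)$, where
$$\Phi(v)=\sum_i\frac1{4\overline C_{ii}}\Big(\sum_j\min(\underline E_{ji}v_j,\overline E_{ji}v_j)-\overline d_i\Big)_+^2-\sum_j\max(\underline h_jv_j,\overline h_jv_j).$$
Each summand either depends on at most one variable or is covered by Lemma 6. Thus $\Phi$ is submodular.

For $S\subseteq\{1,\dots,k\}$, let $F(S)$ be the infimum of $\Phi$ over the corresponding orthant. It is the value of a convex quadratic program, so it is computable exactly in polynomial time (Kozlov et al. 1980) and is attained if finite. Let $F_r$ be the submodular function that Theorem 1 gives for the box $[-r,r]^k$. For all large $r$, it agrees with $F$ wherever $F$ is finite.

Run the algorithm of Theorem 2(3) on $F$, and evaluate $F$ at its output. If the value $-\infty$ is ever met, stop with $\overline f=\infty$. Otherwise the run is also a run on $F_r$ for every large $r$. The value found then equals the minimum of $\Phi$ on every large box, and so it equals $\inf\Phi$.

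2. (Hardness) Negating all the equations if necessary, we may assume that $(++)\in\mathcal C$. Given a graph with $n$ vertices $a$ and edges $e$, consider
$$\min\ \sum_ax_a^2+\sum_e(x_e^2-nx_e)\quad\text{subject to}\quad x_a+\sum_{e\ni a}x_e=h_a,\quad x\ge0,$$
where $h_a\in[0,1]$. The optimal value is a finite convex function of $h$, so it is largest at the indicator vector of some vertex set $S$. If $S$ is independent, then all $x_e$ vanish and the value is $|S|$. If $S$ contains an edge $e$, then the choice $x_e=1$, with all other edge variables zero, shows that the value is at most $|S|-1-n<0$. Hence $\overline f$ is the independence number of the graph. □

## 4 Posynomial geometric programming

Consider the program
$$\begin{aligned}\min\ &\sum_{i\in I_0}c_i\prod_{j=1}^nx_j^{a_{ij}}\\ \text{subject to}\ &\sum_{i\in I_k}c_i\prod_{j=1}^nx_j^{a_{ij}}\le1,\quad k=1,\dots,m,\\ &e^{l_j}\le x_j\le e^{u_j},\quad j=1,\dots,n.\end{aligned}\tag{8}$$
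The index sets are disjoint, and the data $c_i\in\boldsymbol c_i\subset(0,\infty)$ and $a_{ij}\in\boldsymbol a_{ij}$ vary independently. The input is in logarithmic form: the numbers $\log\underline c_i$, $\underline a_{ij}$, $\overline a_{ij}$, $l_j$ and $u_j$ are rational. With $t=\log x$, put
$$s_i(t)=\log\underline c_i+\sum_j\min(\underline a_{ij}t_j,\overline a_{ij}t_j),\qquad g_k(t)=\log\sum_{i\in I_k}e^{s_i(t)}.$$
For fixed $x$, the terms can be minimized over their data separately. This gives the formula of Hladík (2011, Proposition 11),
$$\log\underline f=\inf\ g_0(t)\quad\text{subject to}\quad g_k(t)\le0\ \ (k=1,\dots,m),\quad t\in[l,u].$$
The pieces of the $g_k$ are log-sum-exp functions, and they satisfy the assumptions of Theorem 5.

To *approximate* $\underline f$ means, for a given rational $\varepsilon\in(0,1]$, either to state correctly that $\underline f=\infty$, or to return $t\in[l,u]$ with
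$$g_0(t)\le\log\underline f+\varepsilon,\qquad g_k(t)\le\varepsilon\quad(k=1,\dots,m).$$
This is the usual sense in which non-interval geometric programs are polynomially solvable.

A variable occurs in a posynomial if one of its exponent intervals there differs from $[0,0]$. It gets the letter $+$ if all these intervals are non-negative, $-$ if all are non-positive, and $*$ otherwise. These letters form the *pattern* of the posynomial. A single term is treated as a posynomial. The substitution $x_j\mapsto1/x_j$ in all variables interchanges $+$ and $-$.

### 4.1 Easy patterns

**Theorem 8** *The bound $\underline f$ of (8) can be approximated in polynomial time in each of the following cases.*

*(a) The patterns of the objective and of the constraints all lie in $\mathcal H^+$, or all lie in $\mathcal H^-$.*

*(b) The patterns of the objective and of the constraints all lie in $\mathcal T$.*

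*(c) The patterns of the individual objective terms and of the constraints all lie in $\mathcal N$.*

*Moreover, suppose that the constraints have patterns in $\mathcal H^+$ and the objective has only letters $+$, or symmetrically with $-$. Then $\underline f$ is determined exactly by at most $n+2$ non-interval geometric programs and $2n+2$ linear programs.*

*Proof* We begin with the last assertion. Minimizing $\max_{k\ge1}g_k$ over a cell is a geometric program, and a nondecreasing objective is smallest at the least feasible point. So we apply Theorem 4 and, if it finds a cell, solve one more geometric program on that cell.

For (a)–(c), it is enough to be able to $\varepsilon$-solve the system
$$g_0(t)-\gamma\le0,\qquad g_k(t)\le0\quad(k=1,\dots,m),\qquad t\in[l,u]\tag{9}$$
for rational $\gamma$. Indeed, start with a strict lower bound $\gamma_1$ and an upper bound $\gamma_2$ for $g_0$ on the box, and work with the tolerance $\varepsilon/2$. If (9) is declared unsolvable for $\gamma_2$, then $\underline f=\infty$. Otherwise bisect, keeping $\gamma_1<\log\underline f$ and a point returned for $\gamma_2$, until $\gamma_2-\gamma_1\le\varepsilon/2$.

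In cases (a) and (b), Theorem 5 applies to (9), possibly after the substitution $t\mapsto-t$.

In case (c), let $\theta(s)=e^s$ for $s\le1$ and $\theta(s)=es$ for $s\ge1$. This function is positive, convex, increasing and Lipschitz. Put
$$G_0=\sum_{i\in I_0}\theta(s_i-\gamma),\qquad G_k=\sum_{i\in I_k}\theta(s_i),\qquad\Phi=G_0+\frac2\varepsilon\sum_{k=1}^m(G_k-1)_+.$$
Each $s_i$ is separable and hence submodular. Apply Lemma 6 once to each objective term of pattern $(+-)$, and twice to each constraint of that pattern. All other summands have at most one variable, so $\Phi$ is submodular. On each cell, $\Phi$ agrees with a convex Lipschitz function. By Theorems 1 and 2, we can find an $\varepsilon/2$-minimizer $t$ of $\Phi$ over $[l,u]$ in polynomial time.

We then certify either $\Phi(t)>1+\varepsilon/2$ or $\Phi(t)\le1+\varepsilon$. In the first case (9) is unsolvable, since $\Phi\le1$ at each of its solutions. In the second case $G_k(t)\le1+\varepsilon<e$ for $k=0,\dots,m$. All arguments of $\theta$ then lie in its exponential range, and $t$ satisfies (9) with the tolerance $\log(1+\varepsilon)\le\varepsilon$. □

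Case (a) includes minimization of total power under signal-to-interference constraints. Case (c) includes sizing problems whose objective is a sum of load-to-drive ratios and of one-variable costs. See Boyd et al. (2007) for these models. The constraints $e\,x_j^{[-1,1]}\le1$, which mean $|t_j|\ge1$, are allowed in all three cases and can split the feasible set into $2^n$ components.

**Example 9** Consider
$$\min\ x_1+x_2\quad\text{subject to}\quad e^8x_1^{-1}x_2^{[1,2]}\le1,\quad e^{-1}x_1^{[0.1,2]}x_2^{-1}\le1,$$
with $t\in[-1,10]\times[-4,10]$. On the lowest cell,
$$g_1=8-t_1+2t_2,\qquad g_2=-1+2t_1-t_2.$$
The minimum of $\max(g_1,g_2)$ on this cell is $1$. It is attained at $t=(-1,-4)$ with the multipliers $(\frac12,\frac12)$. No coordinate of $t$ is at its upper limit $0$, so the Perron step of Lemma 3 is needed. We have
$$Q=\frac12\begin{pmatrix}-1&2\\2&-1\end{pmatrix},\qquad\xi=\frac12\begin{pmatrix}1\\1\end{pmatrix},$$
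and the ratios $(v_j-t_j)/\xi_j$ are $2$ and $8$. Hence $t_1>0$ at every feasible point.

On the next cell, $[0,10]\times[-4,0]$, the second function becomes $-1+0.1t_1-t_2$. This cell contains feasible points, the least of them being $(7.5,-0.25)$. Thus $\underline f=e^{7.5}+e^{-0.25}\simeq1808.82$.

### 4.2 Hard patterns

We now show that no other hereditary class is easy, unless P = NP.

**Theorem 10** *Let $\mathcal O$ and $\mathcal C$ be hereditary sets. Consider the programs (8) whose objective terms have patterns in $\mathcal O$ and whose constraints have patterns in $\mathcal C$, the bounds on the variables being always allowed. The bound $\underline f$ can be approximated in polynomial time if one of the following conditions holds:*

1. *$\mathcal C\subseteq\mathcal H^+$, and $\mathcal O$ uses no letter other than $+$;*
2. *$\mathcal C\subseteq\mathcal H^-$, and $\mathcal O$ uses no letter other than $-$;*
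3. *$\mathcal C\cup\mathcal O\subseteq\mathcal N$;*
4. *$\mathcal C\subseteq\mathcal T$, and $\mathcal O$ contains only the empty pattern.*

*In all other cases, approximating $\underline f$ is NP-hard.*

*Proof* The four conditions are covered by Theorem 8. Suppose that they all fail.

1. ($\mathcal O$ contains a nonempty pattern) If $\mathcal O$ uses only $+$, then $(--)\in\mathcal C$. If it uses only $-$, then $(++)\in\mathcal C$. Otherwise $\mathcal O$ contains both $(+)$ and $(-)$, and $\mathcal C\cup\mathcal O$ contains $(++)$ or $(--)$. By symmetry, we may therefore assume that $(+)\in\mathcal O$ and $(--)\in\mathcal C\cup\mathcal O$.

Take a graph with $n$ vertices and vertex cover number $\tau\ge1$. Let $t\in[-4n,8n]^n$, and start with the objective $\sum_jx_j^{[0,1]}$. Its least value over the exponents is $\sum_j\min(1,x_j)$. If $(--)\in\mathcal C$, add the constraint $x_a^{-1}x_b^{-1}\le1$ for each edge $ab$. If not, add the objective term $e^nx_a^{-1}x_b^{-1}$ for each edge instead.

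Setting $t_j=8n$ on a minimum cover and $t_j=-4n$ elsewhere gives
$$\underline f\le\tau+ne^{-4n}+n^2e^{-3n}\le\tau+\tfrac14.$$
Let $t$ be a point returned for $\varepsilon=1/(10n)$. If $\{j\mid t_j\ge-\varepsilon\}$ is a cover, then $e^{g_0(t)}\ge e^{-\varepsilon}\tau$. If it is not, then $t_a+t_b<-2\varepsilon$ on some edge. This is impossible in the first construction, and it gives $e^{g_0(t)}\ge e^n>\tau$ in the second. In any case
$$e^{-\varepsilon}\tau\le e^{g_0(t)}\le e^{\varepsilon}(\tau+\tfrac14).$$
So $e^{g_0(t)}$ is within $0.4$ of $\tau$, and it determines $\tau$.

2. ($\mathcal O$ contains only the empty pattern) Now $\mathcal C$ contains $(++)$ and $(--)$. As $\mathcal C\not\subseteq\mathcal T$, it also contains a three-letter pattern without $*$, or one of $(*+)$ and $(*-)$. We reduce from 3-SAT with three distinct variables in each clause. All constraints will be monomial, and we write them as linear inequalities in logarithmic variables ranging over $[-1,1]$.

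Give each variable $y$ a companion $y'$, with the constraints $y+y'\le0$ and $-y-y'\le0$. Writing $-y'$ in place of $y$ interchanges the letters $+$ and $-$ at that position. All such variants of an available pattern are therefore available.

For each Boolean variable, take a pair $y,y'$ and impose
$$1+[1,2]\,y+[1,2]\,y'\le0.$$
This has the pattern $(++)$. As $y'=-y$, it holds for some realization exactly when $|y|\ge1$, that is, when $y=\pm1$. We read $1$ as true, so that $y$ and $y'$ represent the two literals.

Consider a clause with literals $y_1,y_2,y_3$. If a three-letter pattern is available, impose $-y_1-y_2-y_3-1\le0$. Otherwise take a new variable $w$ and impose
$$w-y_1-1\le0,\qquad-w-y_2-1\le0,\qquad[-1,1]\,w-y_3\le0.$$
If all three literals are false, these inequalities say that $w=0$ and $|w|\ge1$. If $y_1$, $y_2$ or $y_3$ is true, they are satisfied by $w=1$, $w=-1$ or $w=0$, respectively. Hence $\underline f<\infty$ exactly when the formula is satisfiable.

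It remains to allow for the tolerance. Take the constraints belonging to one clause and to its variables, together with the weak sign conditions on its three Boolean variables that falsify it. This subsystem has no solution in its compact box. Up to renaming, there are finitely many such subsystems. So there is an absolute constant $\varepsilon>0$ for which they all stay unsolvable when the constraints are relaxed by $\varepsilon$. For this $\varepsilon$, the signs of any returned point satisfy the formula. □

For linear systems, neither bounds nor tolerances are needed. Row patterns are defined in the same way as the column patterns in Sect. 3.

**Corollary 11** *Let $\mathcal C$ be a hereditary set, and consider rational interval systems $\boldsymbol At\le\boldsymbol b$ with row patterns in $\mathcal C$. Deciding whether some realization is solvable is polynomial if $\mathcal C$ is contained in $\mathcal H^+$, $\mathcal H^-$ or $\mathcal T$. Otherwise it is NP-complete.*

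*Proof* The problem is (1) without the box, with $g_k(t)=\sum_j\min(\underline A_{kj}t_j,\overline A_{kj}t_j)-\overline b_k$. In each orthant it is a linear system. If it is solvable, it thus has a solution of polynomial size. This gives membership in NP and allows us to add a box.

The minimum of $\max_kg_k$ on a cell is the value of a linear program. So there is a computable $\varepsilon>0$ of polynomial size such that each of these minima is either non-positive or greater than $\varepsilon$. Theorem 5 with this $\varepsilon$ decides solvability exactly.

Hardness follows from part 2 of the previous proof, since the bounds used there are rows with the patterns $(+),(-)\in\mathcal C$. □

The case $\mathcal C\subseteq\mathcal T$ of the corollary also follows from Bodirsky and Mamino (2018).

Theorem 8(a) allows negative exponents at one variable of the objective. We finish by showing that a second such variable already causes hardness, even if the objective has only one term.

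**Proposition 12** *Approximating $\underline f$ is NP-hard for programs (8) with the objective $x_1^{-1}x_2^{-1}$ and monomial constraints whose patterns lie in $\mathcal H^+$.*

*Proof* Take a 3-SAT formula with $n$ variables, and work in logarithmic coordinates. Represent the two literals of the $i$th variable by $y_i,y_i'\in[-1,1]$. Impose $|y_i|\ge1$ and $|y_i'|\ge1$, which have the pattern $(*)$, and $y_i+y_i'\le0$. For each clause, require that the variables representing the negations of its three literals have sum at most $1$.

We still have to exclude $y_i=y_i'=-1$. Introduce $\alpha_i,\beta_i\in[0,2^i-1]$ for $i=0,\dots,n$, and for $i\ge1$ impose
$$\begin{aligned}\alpha_i&\le2^{i-1}-1+2^{i-2}(1+y_i),&\qquad\alpha_i&\le\alpha_{i-1}+2^{i-2}(1-y_i'),\\ \beta_i&\le2^{i-1}-1+2^{i-2}(1+y_i'),&\qquad\beta_i&\le\beta_{i-1}+2^{i-2}(1-y_i).\end{aligned}$$
All patterns lie in $\mathcal H^+$. The objective is $e^{-\alpha_n-\beta_n}$. We claim that a feasible point with $\alpha_n+\beta_n\ge2^n-1$ exists exactly when the formula is satisfiable.

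Given a satisfying assignment, put $y'=-y$, $\alpha_i=\sum_{r\le i}2^{r-2}(1+y_r)$ and $\beta_i=2^i-1-\alpha_i$. This point has the required properties.

Conversely, let a feasible point satisfy $\alpha_i+\beta_i\ge2^i-1$ for some $i\ge1$. The two inequalities on the left exclude $y_i=y_i'=-1$, so $y_i'=-y_i$. Adding the two inequalities on the right then gives $\alpha_{i-1}+\beta_{i-1}\ge2^{i-1}-1$. By downward induction from $i=n$, we get $y'=-y$, and the clause constraints show that $y$ satisfies the formula.

Finally, choose $\varepsilon$ as in the proof of Corollary 11 for the system augmented by $\alpha_n+\beta_n\ge2^n-1$. This system is solvable exactly when the approximation returns a point with $\alpha_n+\beta_n\ge2^n-1-\varepsilon$. □

## References

Besting L, Hoefer M, Huth L (2026) Computing Tarski fixed points in financial networks. arXiv:2602.16387

Bodirsky M, Mamino M (2018) A polynomial-time algorithm for median-closed semilinear constraints. arXiv:1808.10068

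Boyd S, Kim SJ, Vandenberghe L, Hassibi A (2007) A tutorial on geometric programming. Optim Eng 8:67–127

Chandrasekaran R (1970) A special case of the complementary pivot problem. Opsearch 7:263–268

Cohen DA, Cooper MC, Jeavons PG, Krokhin AA (2006) The complexity of soft constraint satisfaction. Artif Intell 170:983–1016

Cottle RW, Veinott AF (1972) Polyhedral sets having a least element. Math Program 3:238–249

Even S, Itai A, Shamir A (1976) On the complexity of timetable and multicommodity flow problems. SIAM J Comput 5:691–703

Fiedler M, Nedoma J, Ramík J, Rohn J, Zimmermann K (2006) Linear optimization problems with inexact data. Springer, New York

Gale D, Politof T (1981) Substitutes and complements in network flow problems. Discrete Appl Math 3:175–186

Grötschel M, Lovász L, Schrijver A (1988) Geometric algorithms and combinatorial optimization. Springer, Berlin

Han S, Gómez A, Pang JS (2022) On polynomial-time solvability of combinatorial Markov random fields. Preprint

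Hladík M (2011) Optimal value bounds in nonlinear programming with interval data. Top 19:93–106

Hladík M (2017) Interval convex quadratic programming problems in a general form. Cent Eur J Oper Res 25:725–737

Hochbaum DS, Megiddo N, Naor J, Tamir A (1993) Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. Math Program 62:69–83

Iwata S (2002) A fully combinatorial algorithm for submodular function minimization. J Comb Theory Ser B 84:203–212

Kozlov MK, Tarasov SP, Khachiyan LG (1980) The polynomial solvability of convex quadratic programming. USSR Comput Math Math Phys 20(5):223–228

Liu ST (2008) Posynomial geometric programming with interval exponents and coefficients. Eur J Oper Res 186:17–27

Lovász L (1983) Submodular functions and convexity. In: Mathematical programming: the state of the art. Springer, Berlin, pp 235–257

Schaefer TJ (1978) The complexity of satisfiability problems. In: Proceedings of the 10th ACM symposium on theory of computing, pp 216–226

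Topkis DM (1978) Minimizing a submodular function on a lattice. Oper Res 26:305–321
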